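\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\Op}{O_\prec}
\newcommand{\De}{\Delta E_{\rm eff}}
\newcommand{\hG}{\widehat G}
\newcommand{\tT}{\widetilde T}

\title{The level correlation function of long random band matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove the scaling hypothesis for the two-level correlation function of one-dimensional periodic band matrices of width $W$ and size $N\ge W^{2+\delta}$, and identify the scaling function. The matrices are real symmetric ($\Theta=1$) or complex Hermitian ($\Theta=0$). The band profile is smooth and rapidly decreasing, and the normalized entries have a fixed symmetric law with finite moments. The energy lies in the bulk, and the energy difference and the Lorentzian smoothing are both of order $W^{-2}$. As $W\to\infty$, the normalized density--density correlator converges to the Fourier transform of $e^{-4/t}[I_0(4/t)+\Theta I_1(4/t)]$, as predicted by the $\sigma$-model. Its tail is the Altshuler--Shklovskii law. The first correction to this law proposed by Silvestrov is absent from the scaling function; the first nonzero correction is of the next order.
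\end{abstract}

\section{Introduction}

Band matrices with random entries go back to Wigner \cite{Wigner} and are now a standard model of a thick disordered wire. Fyodorov and Mirlin \cite{FM} predicted that for band width $W$ the bulk eigenvectors occupy about $W^2$ sites. In a much longer matrix most pairs of levels belong to distant states. The connected level correlation function is then of relative order $W^2/N$, and it varies on the scale $W^{-2}$, the level spacing in one localization volume. We determine it on this scale.

The ensemble is the following. Let $f\ge0$ be a nonzero smooth function on $[0,\infty)$ that has bounded derivatives of every order and decays faster than any power. Put
\[
F(k)=\frac{f(|k|/W)}{Z_W},\qquad \sum_{k\in\mathbb Z}F(k)=1,\qquad b^2=\sum_k k^2F(k)\asymp W^2 .
\]
Gaussian, exponential and smooth compactly supported profiles are allowed. The Hermitian matrix $H$ is indexed by $\mathbb Z/N\mathbb Z$, and its entries are independent up to symmetry. For $0<k\le N/2$ the entry $H_{i,i+k}$ is distributed as $\sqrt{F(k)}\,X$ (antipodal pairs are oriented arbitrarily), and $H_{ii}$ is distributed as $Z_W^{-1/2}X_0$. The laws of $X$ and of the real variable $X_0$ are fixed, are invariant under a change of sign, and have all moments finite. We assume $\E|X|^2=1$ and that either $X$ is real ($\Theta=1$) or $\E X^2=0$ ($\Theta=0$). Gaussian entries and random signs are examples.

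Fix $E\in(-2,2)$. Following Silvestrov \cite{Sil}, define a length and an energy by
\[
\mu=\sqrt{1-E^2/4},\qquad l=b^2\mu^2,\qquad \De=\frac1{2\mu l}.
\]
Let $G(z)=(H-z)^{-1}$. The smoothed density of states is $\rho(z)=\pi^{-1}\Im\tr G(z)$, and its semicircle value is $\rho_0=N\mu/\pi$. The scaling hypothesis of \cite{Sil} says that the connected correlator of $\rho/\rho_0$ equals $(l/N)K(s)$, where $s=(E_1-E_2)/\De$ and $K$ is universal. For $\Theta=1$ and $|s|\gg1$, summation of graphs gave there
\begin{equation}\label{sil}
K(s)\simeq-\tfrac12|s|^{-3/2}\bigl\{1+2|s|^{-1/2}+\dots\bigr\}.
\end{equation}
The leading term is the law of Altshuler and Shklovskii \cite{AS}. The region $s\sim1$ was beyond the reach of the expansion. To state our result, put
\begin{equation}\label{K}
\mathcal K(s)=2\int_0^\infty e^{\ii st}\,e^{-4/t}\bigl[I_0(4/t)+\Theta I_1(4/t)\bigr]\,dt,\qquad \Im s>0 .
\end{equation}
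The covariance $\Cov$ below is bilinear.

\begin{theorem}
Let $H$ be as above, and fix $E\in(-2,2)$ and $\delta>0$. Let $z_j=E+s_j\De$ with $\Im s_j>0$. As $W\to\infty$, uniformly in $N\ge W^{2+\delta}$ and locally uniformly in $s_1,s_2$,
\begin{equation}\label{main}
\frac{\Cov\bigl(\tr G(z_1),\tr G(\bar z_2)\bigr)}{Nl}\to2\mu^2\mathcal K(s_1-\bar s_2),\qquad
\frac{\Cov\bigl(\tr G(z_1),\tr G(z_2)\bigr)}{Nl}\to0 .
\end{equation}
Consequently, with $K=\Re\mathcal K$,
\begin{equation}\label{mainrho}
\frac Nl\,\frac{\Cov\bigl(\rho(z_1),\rho(z_2)\bigr)}{\rho_0^2}\to K(s_1-\bar s_2).
\end{equation}
\end{theorem}

The smoothing width may be any fixed multiple of $\De$, however small. For large real $s$ we shall find
\begin{equation}\label{tail}
K(s)=-\frac{1+\Theta}{4|s|^{3/2}}\Bigl\{1+\frac{3(1-2\Theta)}{64|s|}+O(s^{-2})\Bigr\}.
\end{equation}
This confirms the leading term of (\ref{sil}) and replaces its correction.

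Erd\H os and Knowles \cite{EK} proved the Altshuler--Shklovskii law for smoothing widths at least $W^{-1/3+\varepsilon}$; see also \cite{Louis}. For $N\le W^{2-\delta}$, Wigner--Dyson statistics were proved by Yau and Yin \cite{YY} and by Erd\H os and Riabov \cite{ER}. For real block models, Drogin \cite{Drogin} proved localization on the scale $W^2$, and Fan and Zou \cite{FZ} proved Poisson statistics in the Gaussian case for $N\gg W^2\log N$. The Poisson limit does not detect the correlations of order $l/N$ in (\ref{mainrho}). The closest rigorous work on our energy scale is that of Ghosal and Remy \cite{GR}. They treat a complex Gaussian block model at $N\asymp W^2$ and construct the limiting process from a diffusion. Our theorem concerns long matrices, gives the correlator in closed form, and covers both symmetry classes and non-Gaussian entries.

The function $K$ itself is not new. Within the supersymmetric $\sigma$-model, it was studied numerically for the unitary class by Altland and Fuchs \cite{AF}. It was expressed through Bessel functions by Micklitz \cite{Mic} and, for all three classes, by Marinho and Micklitz \cite{MM}, using the zero modes of \cite{SO,KO}. Our contribution is a proof starting from the matrix ensemble.

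The proof adds sites one at a time and replaces the missing sites by their mean self-energy. This is a spatial version of the characteristic flow used in \cite{YY,ER}. The slow variables are absorption coefficients. Their generator is the Dorokhov--Mello--Pereyra--Kumar operator \cite{DMPK} with absorption, whose stationary law was identified as a Laguerre ensemble in \cite{BPB}. We use a relation between this operator and the radial Laplacian of the $\sigma$-model, of the kind found in \cite{BF}. The forms of these facts that we need are proved below.

Section~\ref{s2} sets up the recursion. Section~\ref{s3} shows that solutions have a universal profile near the open end. Section~\ref{s4} treats the slow variables, and Section~\ref{s5} computes the mean absorption. The theorem and (\ref{tail}) are derived in Section~\ref{s6}.

\section{Recursion technique}\label{s2}

Let $z=E+s\De$, with $s$ in a compact subset of the upper half-plane, so that $\eta=\Im z\asymp W^{-2}$. Put $m=-E/2+\ii\mu$. Then $|m|=1$ and $m+m^{-1}=-E$.

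We write $A\prec B$, or $A=\Op(B)$, if for all $\varepsilon,D>0$ and all large $W$
\[
\mathbb P\bigl(|A|>W^\varepsilon B+W^{-D}\bigr)\le W^{-D},
\]
uniformly in the parameters. If $A\prec0$ we call $A$ \emph{negligible}. The symbols $\|\cdot\|$, $\|\cdot\|_2$, $\|\cdot\|_1$ denote the operator, Hilbert--Schmidt and trace norms. We use three standard facts.
\begin{itemize}
\item The moments of our variables are bounded by powers of $W$. Hence $A\prec B$ passes to a conditional expectation for which $B$ is measurable.
\item Let $h$ have independent centered coordinates with covariance $\sigma$ and bounded normalized moments. For $w,A$ independent of $h$, we have $h^*w\prec\|\sigma^{1/2}w\|$ and $h^*Ah-\tr\sigma A\prec\|\sigma^{1/2}A\sigma^{1/2}\|_2$ \cite[Appendix B]{EKYY}.
\item A sum of $j$ martingale differences $d_k\prec B_k$, with $B_k$ predictable, is $\Op(\sqrt j\max B_k)$. This is Azuma's inequality, after truncation and a dyadic decomposition of $\max B_k$.
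\end{itemize}

Choose an integer $W_*=W^{1+o(1)}$, $W_*\ge W$, such that $\sum_{|k|>W_*}k^2F(k)$ is negligible. Until Section~\ref{s6} we move the mass of $F$ on $|k|>W_*$ to $k=0$ and work on the half-line $i\ge1$. The off-diagonal variances are taken from the reflected profile
\[
S_{ij}=F(i-j)+F(i+j-1),\qquad \sum_{j\ge1}S_{ij}=1 .
\]
Only the first $W^3$ sites will be added. We identify functions with diagonal matrices and define
\[
\sigma_k(i)=S_{ik},\qquad \Gamma_n=\sum_{k>n}\sigma_k .
\]

\begin{lemma}\label{profile}
(a) For $i\le k$ we have $\sigma_k(i)\prec W^{-1}\Gamma_k(i)$.

(b) There are an integer $R=W^{1+o(1)}$, $R\ge W_*$, and a number $\omega=\sqrt2\,b^{-1}(1+O(1/W))$ with the following property. Let $\theta\in\{1,m^2\}$. Let $\chi=W\delta_{n+1}$ on $(n,\infty)$ and $\chi=\theta S\chi$ on $[1,n]$. Then $\chi\prec1$ on $[1,n]$. If $n\ge R$, then on $[1,n-R+W_*]$ the function $\chi$ differs negligibly from the constant $\chi_\infty$, which is $W\omega$ for $\theta=1$ and $0$ for $\theta=m^2$.
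\end{lemma}

\begin{proof}
(a) A $p$-th finite difference of $f$ with step $d/W$ is $O((d/W)^p)$. Thus for $j\ge0$ and $1\le d\le W^{1-\varepsilon}$,
\[
F(j)\le2^p\sum_{a=1}^pF(j+ad)+C_pW^{-\varepsilon p}.
\]
Averaging over $d$ and taking $p$ large gives $F(j)\prec W^{-1}\sum_{k>j}F(k)$. Apply this to both terms of $S_{ik}$.

(b) The law $F$ dominates a fixed multiple of the uniform law on an interval of $\asymp W$ integers. The $j$-fold convolution of that uniform law is unimodal, with maximum $O(W^{-1}j^{-1/2})$. Hence
\begin{equation}\label{TV}
\sum_i|F^{*t}(i+k)-F^{*t}(i)|\le\frac{C|k|}{W\sqrt t}+Ce^{-ct},\qquad F^{*t}(0)\le\frac C{W\sqrt t}.
\end{equation}
Let $\varsigma$ be the time at which the $F$-walk on $\mathbb Z$, started from $i$, enters $(n,\infty)$. Put $\chi^0(i)=W\,\E_i[\theta^\varsigma;\text{ it enters at }n+1]$. Then $|\chi^0|\le W$, and $\chi^0=\theta F*\chi^0$ on $(-\infty,n]$.

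Take $t=\lceil(W_*/W)^2\log W\rceil$, so that the first bound in (\ref{TV}) is $o(1)$ for $|k|\le W_*$. Let $a'=a+(t+1)W_*\le n$. If $\theta=1$, recurrence shows that the oscillation of $\chi^0$ on $(-\infty,a]$ is attained in $(a-W_*,a]$. There $\chi^0=F^{*t}*\chi^0$, so this oscillation is at most half of that on $(-\infty,a']$. If $\theta=m^2\ne1$, the identity
\[
(1-\theta)\chi^0=\theta^{t+1}(F^{*(t+1)}-F^{*t})*\chi^0\quad\text{on }(-\infty,a]
\]
gives the same contraction for $\sup|\chi^0|$. Take $R=(t+2)W_*\lceil\log^2W\rceil$. Then $\chi^0$ is constant on $(-\infty,n-R+W_*]$ up to a negligible error, and the constant is $0$ if $\theta=m^2$.

For $\theta=1$ the renewal theorem gives the constant $W\omega$, where $1/\omega$ is the mean strict ladder height. By Spitzer's formula \cite[XVIII.5]{Feller} and (\ref{TV}), for this symmetric walk
\[
\frac1\omega=\frac b{\sqrt2}\exp\Bigl(\sum_{t\ge1}\frac{F^{*t}(0)}{2t}\Bigr)=\frac b{\sqrt2}\bigl(1+O(1/W)\bigr).
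\]
The $S$-walk is the $F$-walk folded by $i\mapsto\max(i,1-i)$, and its mean exit time from $[1,n]$ is at most a power of $W$. For $n\ge R$ the function $\chi^0$ solves the equation for $\chi$ with a negligible error, so $\chi-\chi^0\prec0$. Finally, on $[1,n]$ the source in that equation is $\theta W\sigma_{n+1}\prec\Gamma_n$, while the source $\Gamma_n$ with $\theta=1$ produces the constant $1$. Positivity gives $\chi\prec1$.
\end{proof}

The Green function of the open system of length $n$ is
\[
G_n=(H_{[1,n]}-z-m\Gamma_n)^{-1},
\]
extended by zero outside $[1,n]$. It satisfies $\|G_n\|\le1/\eta$ and the Ward identity
\begin{equation}\label{ward}
\Im G_n=G_n^*(\eta+\mu\Gamma_n)G_n=G_n(\eta+\mu\Gamma_n)G_n^*,\qquad\text{whence}\quad\|\Gamma_n^{1/2}G_n\Gamma_n^{1/2}\|\le1/\mu .
\end{equation}
Thus $U_n=1+2\ii\eta G_n$ is a contraction, and
\begin{equation}\label{T}
T_n:=1-U_n^*U_n=4\mu\eta\,G_n^*\Gamma_nG_n,\qquad \tT_n:=1-U_nU_n^*=4\mu\eta\,G_n\Gamma_nG_n^* .
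\end{equation}
We call $P_n=\tr T_n=\tr\tT_n$ the absorption.

Let $\mathcal F_n$ be generated by $H_{[1,n]}$. When discussing step $n$ we omit the index $n-1$, write $\E'$ for $\E[\,\cdot\,|\mathcal F_{n-1}]$, and denote increments by $\delta$. We put $h=(H_{in})_{i<n}$. Its covariance $\sigma$ is $\sigma_n$ restricted to $[1,n-1]$. On this interval let $\hG=(G^{-1}+m\sigma)^{-1}$; it satisfies (\ref{ward}) with $\Gamma_n$. The Schur complement formula gives
\begin{equation}\label{schur}
\delta G=g\,uv^*-mG\sigma\hG,\qquad u=\hG h-e_n,\qquad v=\hG^*h-e_n,
\end{equation}
where
\[
\frac1g=\frac1m-\zeta,\qquad \zeta=h^*\hG h-m\tr\sigma-H_{nn}+z-E-mS_{nn}.
\]
Since $\Gamma_n(n)\ge1/3$, we have $|g|\le3/\mu$. Define
\[
\xi_n=\tr\sigma(G-m),\qquad \tau=\min\{n:\ |\xi_n|>W^{-1/2}\text{ or }P_{n-1}>W^{1/10}\}.
\]
Until Lemma~\ref{Pbound}, an estimate involving steps up to $n$ is asserted on the event $\{n<\tau\}\in\mathcal F_{n-1}$.

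The following power counting is used throughout. Call a deterministic diagonal matrix $B$ \emph{admissible} at step $n$ if $B\prec\Gamma_n$ on $[1,n]$. It is then admissible at earlier steps. By Lemma~\ref{profile}(a), $W\sigma_k$ is admissible for $k\ge n$. Consider a string $\mathcal B=B_1GB_2\cdots GB_j$, where each $G$ may also be $G^*$, $\hG$ or $\hG^*$. By (\ref{ward}) it has the form $\Gamma^{1/2}\Op(1)\Gamma^{1/2}$, up to a negligible error. On $[1,n]$ the rank of $\Gamma$ is at most $W_*+1$, so $\tr\mathcal B\prec W$ and $\|\mathcal B\|_2\prec W^{1/2}$. Each $\sigma$ in place of an admissible matrix gains a factor $1/W$. In particular, replacing $\hG$ by $G$ causes an error smaller by $1/W$. It follows that
\begin{equation}\label{g}
\zeta,\ g-m\prec W^{-1/2},\qquad \E'\zeta=\xi_n+\Op(W^{-1}),\qquad \E'g=m+m^2\xi_n+\Op(W^{-1}).
\end{equation}
The forms $u^*\mathcal Bu$, $v^*\mathcal Bv$, $v^*\mathcal Bu$ are $\Op(1)$ and lie within $\Op(W^{-1/2})$ of their conditional means.

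A \emph{wave born at time $t$} is a sequence $\psi_n=G_nq$ or $\psi_n=G_n^*q$, $n\ge t$, where $q$ is a bounded $\mathcal F_t$-measurable vector supported in $[1,t]$. It can also be regarded as born at any later time. Put $|\psi|_n=\|\Gamma_n^{1/2}\psi_n\|$. At a step $n>t$,
\[
h^*\psi,\quad u^*\mathcal B\psi,\quad v^*\mathcal B\psi\ \prec\ W^{-1/2}|\psi| .
\]
For two waves write $\phi^*B\psi=p^*G'BG''q$. The pair is \emph{diffusive} if $(G',G'')$ is $(G^*,G)$ or $(G,G^*)$, and then we set $\theta=1$. It is \emph{analytic} if $(G',G'')=(G,G)$, and then $\theta=m^2$. In an analytic pair we allow two different spectral parameters $z,z'$, with $\tau$ the earlier of their stopping times. Put
\[
\pi_n(B)=\theta\bigl[B(n)+\tr(\sigma G'BG'')\bigr].
\]
For diffusive pairs, (\ref{ward}) and (\ref{T}) give
\begin{equation}\label{mass}
\pi_n(\Gamma_n)=1+\Op\bigl(|\xi_n|+(1+P)/W\bigr)=1+\Op(W^{-1/2}).
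\end{equation}
The symbol $d_n$ denotes any adapted quantity with $d_n\prec W^{-1}|\phi||\psi|$ and $\E'd_n\prec W^{-3/2}|\phi||\psi|$.

\begin{lemma}\label{step}
For admissible $B$,
\begin{equation}\label{incr}
\phi_n^*B\psi_n-\phi^*B\psi=\pi_n(B)\,\phi^*\sigma\psi+d_n .
\end{equation}
Let the waves be born at time $t$, and let $t\le n\le t+4R$. Then:

(a) For a diffusive pair, $\phi_n^*\Gamma_n\psi_n-\phi_t^*\Gamma_t\psi_t\prec W^{-1/2}|\phi|_t|\psi|_t$.

(b) $p^*(G_n-G_t)q\prec W^{-1/2}|G^*p|_t|Gq|_t$.

(c) For $t<i\le n$ we have $|Ge_i|_n+|G^*e_i|_n\prec1$, $G_n(i,i)-m\prec W^{-1/2}$ and $\psi_n(i)\prec W^{-1/2}|\psi|_t$.
\end{lemma}

\begin{proof}
For $\psi=Gq$, formula (\ref{schur}) gives $\delta\psi=g\,u\,(h^*\hG q)-mG\sigma\hG q$. For $\psi=G^*q$, replace $g,m,u,G,\hG$ by $\bar g,\bar m,v,G^*,\hG^*$.

A term in (\ref{incr}) with exactly one increment is $\Op(W^{-1}|\phi||\psi|)$. Replacing $g$ by $m$ and $\hG$ by $G$ changes it by $\Op(W^{-3/2}|\phi||\psi|)$ and makes it linear in $hh^*-\sigma$. It is therefore of type $d_n$. So is $p^*\delta G\,q$, with $\phi=G^*p$ and $\psi=Gq$. Up to $\Op(W^{-2}|\phi||\psi|)$, the term $\delta\phi^*B\,\delta\psi$ is $(\phi^*h)(h^*\psi)$ times one of $|g|^2u^*Bu$, $|g|^2v^*Bv$, $g^2v^*Bu$. The last factor is $\pi_n(B)+\Op(W^{-1/2})$. This proves (\ref{incr}).

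Since $R\prec W$, a sum of at most $4R$ terms $d_k$ is $\Op(W^{-1/2}\max_k|\phi|_k|\psi|_k)$. Take $B=\Gamma_k=\Gamma_{k-1}-\sigma_k$ in (\ref{incr}) and use (\ref{mass}). This gives (a) with the maximum on the right, and the case $\phi=\psi$ removes the maximum. Part (b) follows by summation. At step $i$ we have $G_ie_i=-gu$, $G_i^*e_i=-\bar gv$, $G_i(i,i)=g$ and $\psi_i(i)\prec W^{-1/2}|\psi|$. Together with (a) and (b), this gives (c).
\end{proof}

By (a), the time index of $|\psi|$ is immaterial within a window of length $4R$, and we omit it.

\section{Relaxation at the open end}\label{s3}

Fix $n$ and a type of pair. Take $\chi$ from Lemma~\ref{profile} with the corresponding $\theta$, and define for $k\le n$
\[
B_k=\sum_{j>k}\chi(j)\sigma_j,\qquad w_k=\pi_k(B_k)-\chi(k).
\]
The matrix $B_k$ is admissible at step $k$, and $B_n=W\sigma_{n+1}$. For $k\le n-R$ it differs negligibly from $\chi_\infty\Gamma_k$ on $[1,k]$. Since $B_{k-1}=B_k+\chi(k)\sigma_k$, (\ref{incr}) becomes
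\begin{equation}\label{dual}
\phi_k^*B_k\psi_k-\phi_{k-1}^*B_{k-1}\psi_{k-1}=w_k\,\phi_{k-1}^*\sigma_k\psi_{k-1}+d_k .
\end{equation}

\begin{lemma}\label{defect}
For all $k\le n$ we have $w_k\prec W^{-1/2}$.
\end{lemma}

\begin{proof}
Let $t=\max(0,n-R)$. For $k\le t$ the claim follows from Lemma~\ref{profile} and (\ref{mass}).

Apply (\ref{dual}) to the waves with $p=q=e_i$, born at time $i$. The initial value is $\pi_i(B_i)+\Op(W^{-1/2})$, by the formulas for $G_ie_i$ and $G_i^*e_i$. Hence for $0<k-i\le W_*$,
\[
(G'_{k-1}B_{k-1}G''_{k-1})_{ii}=\chi(i)+w_i+\sum_{i<j<k}w_j\,(G'_{j-1}\sigma_jG''_{j-1})_{ii}+\Op(W^{-1/2}).
\]
Insert this in the definition of $\pi_k(B_k)$; changing $B_k$ to $B_{k-1}$ in the trace costs $\Op(1/W)$. The terms with $\chi$ add up to $\theta(S\chi)(k)=\chi(k)$, with error $\Op(1/W)$. We obtain
\begin{equation}\label{renew}
w_k=\sum_{j<k}\Pi_{kj}w_j+\Op(W^{-1/2}),\qquad \Pi_{kj}=\theta\bigl[S_{kj}+\tr(\sigma_kG'_{j-1}\sigma_jG''_{j-1})\bigr].
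\end{equation}
Here $\Pi_{kj}\prec1/W$, and $\Pi_{kj}=0$ for $k-j>W_*$. The inequality $2|G'_{ia}G''_{ai}|\le|G'_{ia}|^2+|G''_{ai}|^2$ and (\ref{mass}) show that, for every type of pair,
\[
\sum_{k>j}|\Pi_{kj}|\le1+\Op(W^{-1/2}).
\]
Fix a small $\varepsilon>0$. Outside an event of negligible probability, the terms with $k-j\le W^{1-\varepsilon}$ contribute at most $1/2$ to this sum. Therefore $\sum_k|\Pi_{kj}|e^{-(k-j)/R}\le1-W^{-3\varepsilon}$.

Take absolute values in (\ref{renew}), multiply by $e^{-(k-t)/R}$ and sum over $t<k\le n$. The terms with $j\le t$ belong to the error. We get $\sum_{t<k\le n}|w_k|\prec W^{1/2}$. Substitution into (\ref{renew}) proves the claim.
\end{proof}

\begin{lemma}\label{relax}
On $\{n<\tau\}$ we have $\xi_{n+1}\prec1/W$. Moreover, for waves born by time $n-2R$, each of the following quantities is $\Op(W^{-1/2}|\phi||\psi|)$. For a diffusive pair:
\begin{equation}\label{diff}
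W\phi_n^*(\sigma_{n+1}-\omega\Gamma_n)\psi_n .
\end{equation}
For an analytic pair, with $z=z'$ in the last expression:
\begin{equation}\label{anal}
W\phi_n^*\sigma_{n+1}\psi_n,\qquad W^2\phi_n^*\sigma_{n+1}^2\psi_n,\qquad W^2\phi_n^*\sigma_{n+1}G_n\sigma_{n+1}\psi_n .
\end{equation}
\end{lemma}

\begin{proof}
Take $\theta=m^2$ and $Z_k=\sum_{i\le k}B_k(i)(G_k(i,i)-m)$. By (\ref{schur}),
\[
Z_k-Z_{k-1}=-\chi(k)\xi_k+g\,v^*B_ku-m\,\E'v^*B_ku+\Op(W^{-1}).
\]
This is $\Op(W^{-1/2})$. By (\ref{g}) and Lemma~\ref{defect}, its conditional mean is $w_k\xi_k+\Op(W^{-1})\prec W^{-1}$. At time $\max(0,n-R)$ the value of $Z$ is negligible. Thus $W\xi_{n+1}=Z_n\prec1$.

By Lemma~\ref{defect}, the right side of (\ref{dual}) is of type $d_k$. Sum it over $n-R<k\le n$ and use Lemma~\ref{step}(a). This bounds (\ref{diff}) and the first quantity in (\ref{anal}). It requires only that the waves be born by time $n-R$. So for an analytic pair born by time $n-2R$,
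\begin{equation}\label{small}
\phi_{k-1}^*\sigma_k\psi_{k-1}\prec W^{-3/2}|\phi||\psi|,\qquad n-R<k\le n .
\end{equation}
Now sum (\ref{incr}) over these $k$ with the fixed matrix $B=W^2\sigma_{n+1}^2$, which vanishes on $[1,n-R]$. This bounds the second quantity in (\ref{anal}).

For the third, consider $Y_k=\phi_k^*B_kG_kB_k\psi_k$, which is negligible at $k=n-R$. Write $B=B_k$. In $Y_k-Y_{k-1}$, the change of $B_{k-1}$ to $B$ contributes
\[
-\chi(k)\bigl(\phi^*\sigma GB\psi+\phi^*BG\sigma\psi\bigr)+d_k .
\]
Expand the rest in $\delta\phi$, $\delta G$, $\delta\psi$. Terms with one increment are of type $d_k$, as in Lemma~\ref{step}. In a term with several increments, each use of the part $G\sigma\hG$ of (\ref{schur}) gives $\Op(W^{-2}|\phi||\psi|)$. Up to such errors there remain
\[
g^2(\phi^*h)(v^*Bu)(v^*B\psi),\qquad g^2(\phi^*Bu)(v^*Bu)(h^*\psi),
\]
\[
(\phi^*h)(h^*\psi)\bigl[g^2v^*BGBu+g^3(v^*Bu)^2\bigr].
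\]
The first two equal $\pi_k(B)\phi^*\sigma GB\psi+d_k$ and $\pi_k(B)\phi^*BG\sigma\psi+d_k$. The square bracket is within $\Op(W^{-1/2})$ of its conditional mean, so the last term is of type $d_k$ by (\ref{small}). By Lemma~\ref{defect}, $Y_k-Y_{k-1}$ is of type $d_k$. Summation completes the proof.
\end{proof}

\section{The slow variables}\label{s4}

Put $\Lambda=1+P$, taking the larger value if two spectral parameters occur. Call a matrix $A(U)$ \emph{slow} if it is a fixed product of the matrices $U$, $U^*$, $(1+aT)^{-1}$ with $a>-1$, and their transposes. Such a function is bounded and Lipschitz in operator norm on contractions.

\begin{lemma}\label{traces}
At a step $n>3R$, let $Y$ be one of
\[
\eta WG^*(\sigma-\omega\Gamma)G,\quad \eta WG(\sigma-\omega\Gamma)G^*,\quad \eta WG(z)\sigma G(z'),\quad \eta W^2G\sigma^2G,\quad \eta W^2G\sigma G\sigma G .
\]
Then $\|Y\|_2\prec W^{-1/2}\Lambda$, and $\tr AY\prec W^{-1/2}\Lambda^2$ for slow $A$. Also, for $i$ in the support of $\sigma$,
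\begin{equation}\label{col}
\eta\|Ge_i\|^2+\eta\|G^*e_i\|^2\prec\Lambda/W .
\end{equation}
\end{lemma}

\begin{proof}
Let $t=n-1-2R$. By (\ref{T}), both $\eta\sum_a|Ge_a|^2$ and $\eta\sum_a|G^*e_a|^2$ equal $P/4\mu$. Summing the squares of the entrywise bounds in Lemma~\ref{step}(b),(c) gives (\ref{col}) and
\begin{equation}\label{slow}
\|U-U_t\|_2\prec W^{-1/2}\Lambda,\qquad \|(U-U_t)e_a\|^2\prec W^{-1}\Lambda\,T_{aa}\quad(a\le t).
\end{equation}
Power counting gives $\|Y\|_1\prec\Lambda$. By Lemma~\ref{step}(c), the rows and columns of $Y$ with index above $t$ have trace norm $\Op((\eta R\Lambda)^{1/2})\prec W^{-1/2}\Lambda$. Lemma~\ref{relax} bounds each remaining entry, and this proves the Hilbert--Schmidt estimate.

In the trace, replace $A(U)$ by $A(U_t)$ using (\ref{slow}). For $a\le t$ apply Lemma~\ref{relax} with the $\mathcal F_t$-measurable vectors $q=e_a$ and $p=A(U_t)^*e_a$. Then sum over $a$ by Cauchy--Schwarz.
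\end{proof}

Set
\[
r=1+\Theta,\qquad \nu=\frac1{2l},\qquad \kappa=\frac{4\mu\eta}\nu=4\Im s .
\]
We use the test functions
\begin{equation}\label{Phi}
\Phi=\det(1-xT)\prod_{j=1}^r\det(1+y_jT)^{-1/r},\qquad 0\le x\le1,\quad y_j\ge0,\quad y=\frac1r\sum_jy_j ,
\end{equation}
and the following operator on symmetric functions of the eigenvalues $T_i$ of $T$:
\begin{equation}\label{L}
\mathcal L=\sum_i\Bigl[rT_i^2(1-T_i)\partial_i^2-rT_i^2\partial_i+2\sum_{k\ne i}\frac{T_iT_k(1-T_i)}{T_i-T_k}\partial_i\Bigr].
\end{equation}

\begin{lemma}\label{gen}
At every step, $\|\delta U\|_1\prec\eta+P/W$. For $n>3R$ and fixed $x<1$, $y_j$, the following hold with errors $\Op(W^{-5/2}\Lambda^3)$:
\begin{gather}
\E'\tr\delta U=2\ii\eta m,\qquad \E'|\tr\delta U|^2=r\nu\tr T\tT,\qquad \E'\tr\delta U(z)\tr\delta U(z')=0,\label{mom}\\
\E'\delta P=\nu(\kappa-P^2-\Theta\tr T^2),\qquad \E'\delta\Phi=\nu\bigl(\mathcal L-\kappa(x+y)\bigr)\Phi .\label{drift}
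\end{gather}
\end{lemma}

\begin{proof}
The first bound follows from (\ref{schur}) and $\eta\|u\|^2+\eta\|v\|^2\prec\eta+P/W$. Similarly, with $M=hh^*-\sigma$,
\begin{equation}\label{lead}
\|\delta U-2\ii m\eta\,GMG\|_1\prec W^{-3/2}\Lambda .
\end{equation}
With $c_4=\E|X|^4-2-\Theta$, the covariance of $M$ is
\begin{equation}\label{wick}
\E M_{ij}M_{i'j'}=\sigma(i)\sigma(j)\bigl(\delta_{ij'}\delta_{ji'}+\Theta\delta_{ii'}\delta_{jj'}+c_4\mathbf 1_{i=j=i'=j'}\bigr).
\end{equation}

\emph{First moments.} Let $p,q$ be bounded $\mathcal F_{n-1}$-measurable vectors supported in $[1,n-1]$. Put $\phi=G^*p$, $\psi=Gq$ and $Q=(p^*\hG h)(h^*\hG q)$. We claim that
\begin{equation}\label{mean}
\E'p^*\delta G\,q=\phi^*\bigl(\alpha\sigma+\Theta m^2\sigma G\sigma+c_4m^3\sigma^2\bigr)\psi+\Op(W^{-5/2}|\phi||\psi|),
\end{equation}
where $\alpha=\E'(m^2\zeta+m^3\zeta^2)$. By Lemma~\ref{relax}, $\alpha\prec1/W$.

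To prove (\ref{mean}), write $p^*\delta G\,q=gQ-mp^*G\sigma\hG q$ and $g=m+m^2\zeta+m^3\zeta^2+O(|\zeta|^3)$. The products of means give $\alpha\phi^*\sigma\psi-m^2\phi^*\sigma G\sigma\psi$, within the stated error. By (\ref{wick}) and Lemma~\ref{step}(c), the conditional covariance of $m^2\zeta$ and $Q$ gives $rm^2\phi^*\sigma G\sigma\psi+c_4m^3\phi^*\sigma^2\psi$. Here and below we use $G^T=G$ when $\Theta=1$.

The covariance of $\zeta^2$ and $Q$ is $2\E'\zeta$ times that of $\zeta$ and $Q$, plus the joint cumulant of $h^*\hG h$, $h^*\hG h$ and $Q$. Odd cumulants of $X$ vanish. So this joint cumulant is a sum over connected graphs with three edges and even degrees: a triangle, a double edge with a loop, or three loops. Each graph is bounded by
\[
C\|\sigma^{1/2}\hG\sigma^{1/2}\|^2\,\|\sigma^{1/2}\hG^*p\|\,\|\sigma^{1/2}\hG q\|\prec W^{-3}|\phi||\psi| .
\]
This proves (\ref{mean}).

A slow matrix $A$ does not couple site $n$ to earlier sites. Also $\delta U_{nn}=2\ii\eta g$. Summing (\ref{mean}) over a basis and using Lemma~\ref{traces}, we get
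\begin{equation}\label{first}
\E'\tr A\,\delta U=2\ii\eta mA_{nn}+\Op(W^{-5/2}\Lambda^2).
\end{equation}

\emph{Second moments.} Consider a trace, or a product of two traces, containing slow matrices and two factors chosen from $\delta U,\delta U^*$. Use (\ref{lead}) and (\ref{wick}). By (\ref{col}), the term with $c_4$ is $\Op(W^{-3}\Lambda^2)$. The other terms pair the four Green functions into two matrices among
\[
\eta G\sigma G^*,\qquad \eta G^*\sigma G,\qquad \eta G\sigma G,\qquad \eta G^*\sigma G^* .
\]
By Lemma~\ref{traces} these may be replaced by $\omega\tT/4\mu$, $\omega T/4\mu$, $0$ and $0$, respectively. We use its Hilbert--Schmidt bound when both lie in one trace, and its trace bound otherwise.

Now $\omega^2/4\mu^2=\nu(1+O(1/W))$. So within the stated error the second moments are those of $\sqrt\nu\,\tT^{1/2}ZT^{1/2}$, where $Z$ is a centered complex Gaussian matrix with
\[
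\E Z_{ij}Z_{i'j'}=0,\qquad \E Z_{ij}\bar Z_{i'j'}=\delta_{ii'}\delta_{jj'}+\Theta\delta_{ij'}\delta_{ji'} .
\]
For $\delta U(z)$ and $\delta U(z')$ only analytic pairs occur. This proves (\ref{mom}).

\emph{Taylor expansion.} On the convex set of contractions, the first three derivatives of $P$ and $\Phi$ with respect to $U$ are bounded for the trace norm. The third-order remainder is therefore $\Op(W^{-3}\Lambda^3)$. The first two orders are traces of the kinds just evaluated. By (\ref{first}), the first order amounts to raising the eigenvalue of $T$ at site $n$ from $0$ to $4\mu\eta=\nu\kappa$.

For the second order use a singular value decomposition of $U$, chosen symmetric if $\Theta=1$. This preserves the law of $Z$. The quadratic part of $\delta T$ then has mean $-\nu T(P+\Theta T)$. The $(i,k)$ entry of its linear part has variance $\nu T_iT_k(2-T_i-T_k)(1+\Theta\delta_{ik})$, and distinct diagonal entries are independent. This gives the formula for $P$. For $\Phi=\exp\tr\varphi(T)$, the second-order term is $\nu\Phi$ times
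\begin{multline}\label{Lphi}
-\sum_i\varphi'(T_i)T_i(P+\Theta T_i)+\frac12\sum_{i,k}\frac{\varphi'(T_i)-\varphi'(T_k)}{T_i-T_k}\,T_iT_k(2-T_i-T_k)\\
+\sum_i\bigl(\Theta\varphi''(T_i)+r\varphi'(T_i)^2\bigr)T_i^2(1-T_i).
\end{multline}
The quotient is read as $\varphi''$ at equal arguments. Expression (\ref{Lphi}) equals $\mathcal L\Phi/\Phi$.
\end{proof}

\begin{lemma}\label{Pbound}
The event $\tau\le W^3$ has negligible probability. Moreover $P_n\prec1$ for $n\le W^3$, and $1\prec P_n$ for $W^2\le n\le W^3$.
\end{lemma}

\begin{proof}
For $n\le4R$, Lemma~\ref{step}(c) gives $P_n\prec\eta R\prec1/W$. At every step $|\delta P|\le2\|\delta U\|_1$. Fix a small $\varepsilon>0$. The martingale bounds below hold simultaneously for all time intervals, by a union bound.

Over $j$ consecutive steps with $W^\varepsilon\le P\le2W^\varepsilon$, Lemma~\ref{gen} bounds the increase of $P$ by
\[
-cjW^{2\varepsilon-2}+\Op(W^{\varepsilon-1}\sqrt j)\le\Op(1).
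\]
So $P$ cannot cross this interval upwards, and $P_n\prec1$ on $\{n<\tau\}$. Together with $\xi_{n+1}\prec1/W$, this shows that $\mathbb P(\tau=n+1)$ is negligible.

Over $j$ consecutive steps after time $3R$ with $P\le2W^{-\varepsilon}$, the increase is at least
\[
cjW^{-2}-\Op(W^{-1-\varepsilon}\sqrt j)\ge\tfrac12cjW^{-2}-\Op(W^{-2\varepsilon}).
\]
So $P$ exceeds $2W^{-\varepsilon}$ before time $W^2$ and stays above $W^{-\varepsilon}$ afterwards.
\end{proof}

From now on we drop $\tau$ and $\Lambda$. We may assume that the exponent in the theorem satisfies $\delta\le1/2$. Put
\[
L_0=\lceil W^{2+\delta/3}\rceil,\qquad L_1=\lceil W^{2+2\delta/3}\rceil .
\]

\begin{lemma}\label{decay}
For $n\le W^3$ and $|i-a|>L_0$, the entry $G_n(i,a)$ is negligible.
\end{lemma}

\begin{proof}
Let $\psi_n=G_ne_a$ and $J_n=(T_n)_{aa}=4\mu\eta|\psi|_n^2$. At a step $n>a+W^2$,
\[
\delta J=-2\Re\,(Ue_a)^*\delta U e_a-\|\delta Ue_a\|^2 .
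\]
For the first term use (\ref{mean}) with $p=Ue_a$ and $q=e_a$. Note that $4\mu\eta|G^*p|^2=(U^*\tT U)_{aa}\le J$. With $t=n-1-2R$, write $p=U_te_a+(U-U_t)e_a$. Apply Lemma~\ref{relax} to the first part. For the second use (\ref{slow}) and the power counting bound $\|Ye_a\|\prec J^{1/2}$ for the matrices of Lemma~\ref{traces}. The conditional mean of the first term is thus $\Op(W^{-5/2}J)$.

By (\ref{schur}), the vector $\delta Ue_a$ has norm $\Op(W^{-1}J^{1/2})$ and equals $2\ii m\eta GM\psi+\Op(W^{-3/2}J^{1/2})$. By (\ref{wick}),
\[
\E'\|GM\psi\|^2=\tr(G\sigma G^*)\,\psi^*\sigma\psi+\Theta\|G\sigma\bar\psi\|^2+c_4\sum_i\sigma(i)^2\|Ge_i\|^2|\psi(i)|^2 .
\]
Lemmas~\ref{relax} and \ref{traces} now give $\E'\delta J\le-\nu PJ+\Op(W^{-5/2}J)$. By Lemma~\ref{Pbound}, $\E J_n\le(1-W^{-2-\varepsilon})\E J_{n-1}+W^{-D}$ for all $\varepsilon,D>0$. So $|\psi|_k$ is negligible at $k=a+L_0$.

For $n\ge k$, the vector $(H_{[1,n]}-z-m\Gamma_n)\psi_k-e_a$ equals $m(\Gamma_k-\Gamma_n)\psi_k$ on $[1,k]$ and $H\psi_k$ on $(k,n]$. Its coordinates are $\Op(|\psi|_k)$, since the later entries of $H$ are independent of $\psi_k$. As $\|G_n\|\le1/\eta$, the vector $G_ne_a-\psi_k$ is negligible. This proves the claim for $i>a+L_0$. The same argument with $G^*$ and $\tT$ treats the transposed entries.
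\end{proof}

\section{The mean absorption}\label{s5}

Let $L$ be $L_1$ or $2L_1$, and let $\langle\cdot\rangle$ denote the expectation averaged over $0\le n<L$.

\begin{lemma}\label{bessel}
As $W\to\infty$ we have $\langle P^2\rangle\le\kappa+o(1)$, locally uniformly in $s$, and
\begin{equation}\label{P}
\langle P\rangle\to\mathcal P_\Theta(\kappa):=\frac{q^2}2\bigl[I_0(q)K_0(q)+I_1(q)K_1(q)\bigr]-\frac{\Theta q}2I_1(q)K_0(q),\qquad q=2\sqrt\kappa .
\end{equation}
\end{lemma}

\begin{proof}
Sum (\ref{drift}) over the steps. The left sides telescope, and $\nu L$ grows as a power of $W$. We obtain the bound on $\langle P^2\rangle$ and, for $x<1$,
\begin{equation}\label{stat}
\bigl\langle(\mathcal L-\kappa(x+y))\Phi\bigr\rangle\to0 .
\end{equation}
We show that these two facts determine $\lim\langle P\rangle$, and then compute the limit in a solvable ensemble.

\emph{A closed equation.} Write $\Phi=\prod_{j=0}^r\det(1+t_jT)^{\alpha_j}$, where $(t_0,\alpha_0)=(-x,1)$ and $(t_j,\alpha_j)=(y_j,-1/r)$. Then $\sum\alpha_j=0$ and $r\alpha_j^2-\Theta\alpha_j=1$. The matrices $M_j=T(1+t_jT)^{-1}$ satisfy $t_jM_jT=T-M_j$ and $(t_k-t_j)M_jM_k=M_j-M_k$. With these identities all terms containing $P$ cancel in (\ref{Lphi}), and
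\[
\frac{\mathcal L\Phi}\Phi=\sum_jt_j(1+t_j)\bigl[\tr M_j^2-\alpha_j(\tr M_j)^2\bigr]+r\sum_j\alpha_j\tr M_j\Bigl[\alpha_j+2\sum_{k\ne j}\alpha_k\frac{t_k(1+t_j)}{t_k-t_j}\Bigr].
\]
Since $\partial_{t_j}\Phi=\alpha_j(\tr M_j)\Phi$ and $\partial_{t_j}M_j=-M_j^2$, this says that $\mathcal L\Phi=\mathcal D\Phi$. Here, writing $\partial_j$ for $\partial/\partial y_j$,
\begin{multline*}
\mathcal D=x(1-x)\partial_x^2-r\partial_x+\sum_{j=1}^r\Bigl[ry_j(1+y_j)\partial_j^2-\partial_j+2\,\frac{y_j(1-x)\partial_x+rx(1+y_j)\partial_j}{x+y_j}\Bigr]\\
+2\Theta\,\frac{y_2(1+y_1)\partial_1-y_1(1+y_2)\partial_2}{y_1-y_2}.
\end{multline*}

Let $\Omega=[0,1]\times[0,\infty)^r$. A derivative of $\Phi$ of order $j$ in the parameters is bounded by $C_j(1+P)^j$. On compact subsets of $\Omega\setminus\{0\}$ this bound gains a factor $e^{-cP}$. Thus every sequence has a subsequence along which $\langle P\rangle$ converges and $\langle\Phi\rangle\to\Psi$, with all derivatives, away from the origin. The limit is bounded and symmetric in the $y_j$. It satisfies
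\begin{equation}\label{pde}
\mathcal D\Psi=\kappa(x+y)\Psi,\qquad \Psi=1-(x+y)\lim\langle P\rangle+O\bigl((x+y)^2\bigr).
\end{equation}
By continuity, the equation holds at all \emph{regular} points of $\Omega$, meaning those where no denominator of $\mathcal D$ vanishes.

\emph{Uniqueness.} Suppose that the difference $\Xi$ of two such functions, possibly with different slopes at the origin, has $\sup\Xi>0$. The function $V=\Xi-\varepsilon\log(1+y)$ attains its maximum. For small $\varepsilon$ we have $\Xi\ge\frac12\sup\Xi$ at the maximum point. Since $\Xi$ is continuous and $\Xi(0)=0$, the value of $x+y$ there is bounded below independently of $\varepsilon$. Also $\mathcal D\log(1+y)\le C$, because $x(1+y_j)\le x+y_j$. Hence for small $\varepsilon$ we have $\mathcal DV\ge c>0$ at regular points near the maximum. We exclude this in three cases.
\begin{enumerate}
\item The maximum point is regular. On the faces $x=0$, $x=1$ and $y_j=0$, the normal second-order coefficient vanishes and the inward drift is $r$, $r$ and $1$, respectively. So $\mathcal DV\le0$ at the maximum, whether it is interior or not.
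\item $\Theta=1$ and $y_1=y_2$. By symmetry the last term of $\mathcal DV$ has the limit $y(1+y)(\partial_1-\partial_2)^2V-2\partial_1V$. This is nonpositive at a maximum with $y>0$, and the other terms are treated as in case 1. If $y=0$, then $x>0$, and all terms with $y$-derivatives add up to $4\partial_1V\le0$.
\item $\Theta=1$ and $x=y_1=0<y_2$, or the symmetric case. Approach the point along $y_1=0$. The coefficients of $\partial_x$ and $\partial_1$ tend to $0$ and $1$, and that of $\partial_2$ stays bounded. The limit of $\mathcal DV$ is again nonpositive.
\end{enumerate}
Thus $\Psi$ is unique, and by (\ref{pde}) so is $\lim\langle P\rangle$.

\emph{The Laguerre ensemble.} Let $\beta=2/r$. Let $\lambda_1,\dots,\lambda_n>0$ have density
\[
w\propto\prod_{i<k}|\lambda_i-\lambda_k|^\beta\prod_ie^{-\beta\kappa\lambda_i/2n},
\]
and put $T_i=1/(1+\lambda_i)$. The identity $\sum_i\int\partial_{\lambda_i}[\lambda_i(1+\lambda_i)w\,\partial_{\lambda_i}\Phi]=0$ becomes
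\[
\E\Bigl[\mathcal L\Phi+\frac\kappa n\sum_i(1-T_i)\frac{\partial\Phi}{\partial T_i}\Bigr]=0 .
\]
With $P$ in place of $\Phi$, it gives $\E P^2\le\kappa$. For the function (\ref{Phi}), the second term is $-\kappa(x+y)\Phi+O(P/n)$. So (\ref{stat}) holds for this ensemble as $n\to\infty$, and uniqueness gives $\lim\langle P\rangle=\lim_n\E P$.

The law of the points $u_i=2\sqrt{\kappa\lambda_i}$ does not depend on $\kappa$, and $T_i=q^2/(q^2+u_i^2)$. By the hard edge limit of the unitary and orthogonal Laguerre ensembles with purely exponential weight \cite{FNH}, the one-point density of the $u_i$ converges, locally uniformly on $[0,\infty)$, to
\[
\varrho(u)=\frac u2\bigl[J_0(u)^2+J_1(u)^2\bigr]-\frac\Theta2J_0(u)J_1(u).
\]
(For $\beta=1$ this is the chiral orthogonal density of index one.) The bound $\E P\le q/2$, valid for every $q$, implies $\E\#\{u_i\le a\}\le a$ for every $a$. This controls the tails uniformly in $n$. Hence
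\[
\lim_n\E P=\int_0^\infty\frac{q^2\varrho(u)}{q^2+u^2}\,du .
\]
Formula (\ref{P}) follows from the Hankel integrals \cite[\S13.53]{Watson}
\[
\int_0^\infty\frac{uJ_j(u)^2}{u^2+q^2}\,du=I_j(q)K_j(q),\qquad \int_0^\infty\frac{J_0(u)J_1(u)}{u^2+q^2}\,du=\frac{I_1(q)K_0(q)}q .\qedhere
\]
\end{proof}

The Bessel recurrences and the Wronskian give
\begin{equation}\label{P01}
\mathcal P_0'(\kappa)=2I_0(q)K_0(q),\qquad \mathcal P_1=\mathcal P_0-\tfrac14-\tfrac14\kappa\mathcal P_0'' .
\end{equation}
Let $k(t)=e^{-2/t}I_0(2/t)$. Macdonald's formula \cite[\S13.7]{Watson} reads $2I_0(q)K_0(q)=\int_0^\infty e^{-\kappa t}k(t)\,dt/t$. So $-\mathcal P_0''$ is the Laplace transform of $k$. By (\ref{P01}), $-\mathcal P_1''$ is the Laplace transform of $k-t^2k'/4=\frac12e^{-2/t}[I_0(2/t)+I_1(2/t)]$. Comparison with (\ref{K}) shows that
\begin{equation}\label{KP}
\mathcal K(s)=-4r\,\mathcal P_\Theta''(-2\ii s).
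\end{equation}

\section{Correlation function}\label{s6}

We now prove the theorem. We use twice the following observation about positive semidefinite kernels that are holomorphic in $s_1$ and antiholomorphic in $s_2$. If their diagonal values are locally bounded and converge, then the kernels converge locally uniformly with all derivatives. Indeed, Cauchy--Schwarz makes them a normal family, and a limit is determined by its diagonal.

We begin with the open system. By Lemma~\ref{gen}, $2\ii\eta(\tr G_L-mL)$ is a martingale plus an error that is $o(1)$ in mean square. The first $3R$ steps contribute $\Op(1/W)$ to this error, and the later ones contribute $\Op(LW^{-5/2})$. Since $\nu/\eta^2\asymp l$, (\ref{mom}) gives
\begin{equation}\label{open}
\frac{\Var\tr G_L}L=\frac{r\nu}{4\eta^2}\langle\tr T\tT\rangle+o(l),\qquad \frac{\Cov(\tr G_L(z),\tr G_L(z'))}L=o(l).
\end{equation}
By (\ref{ward}), $P=4\mu\tr\Gamma(\Im G-\mu G\Gamma G^*)$. Since $m$ does not depend on $z$, we have $\partial_zG=G^2$. This yields the exact identity
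\begin{equation}\label{lap}
\tr T\tT=16\mu^2\eta^2\tr(\Gamma G^2\Gamma G^{*2})=-4\eta^2\,\partial_z\partial_{\bar z}P .
\end{equation}
The function $\langle P\rangle/\Im s$ is the diagonal of the kernel $4\mu\De\langle\tr G(z_2)^*\Gamma G(z_1)\rangle$. By the observation above, the limit in Lemma~\ref{bessel} may be differentiated. Using $\kappa=4\Im s$, $\nu/\De^2=2\mu^2l$ and (\ref{KP}), we obtain
\begin{equation}\label{openvar}
\frac{\Var\tr G_L(z)}{Ll}\to-8r\mu^2\mathcal P_\Theta''(\kappa)=2\mu^2\mathcal K(s-\bar s),
\end{equation}
locally uniformly in $s$.

Next we remove the boundaries. Restrict $H_{[1,n]}-z-m\Gamma_n$ to the sites within distance $2L_0$ of $a$. Let $\psi^a$ be the $a$-th column of the inverse, and put $\gamma_a=\psi^a(a)$. By Lemma~\ref{decay}, the restriction of $G_ne_a$ solves the equation for $\psi^a$ with a negligible error. So $\psi^a-G_ne_a$ is negligible, and $\psi^a$ is negligible farther than $L_0$ from $a$. The same holds for the adjoint.

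The variables $\gamma_a$ have range of dependence $4L_0$. At distance more than $3L_0$ from both ends they belong to a stationary sequence, defined by the restrictions of $H-z$ alone. Near either end, their joint law as seen from that end does not depend on $n$. Hence $\Var\sum_{a\le n}\gamma_a$ is an affine function of $n$ for $n\ge20L_0$. Its slope is $v=\sum_a\Cov(\gamma_0,\bar\gamma_a)$, computed for the stationary sequence. Applying (\ref{openvar}) at $L_1$ and $2L_1$ and subtracting, we find
\[
v/l\to2\mu^2\mathcal K(s-\bar s).
\]
In the same way, (\ref{open}) gives $\sum_a\Cov(\gamma_0(z),\gamma_a(z'))=o(l)$.

Finally, return to the ring, with the untruncated profile and $G=(H-z)^{-1}$. Define $\psi^a$ and $\gamma_a$ as above from the entries of range at most $W_*$. They have the same laws as in the interior of the half-line. Since $N\gg L_0$, we have $\Var\sum_a\gamma_a=Nv$, and similarly for the unconjugated covariance. The omitted entries in each column have negligible norm, uniformly in $N$. So $(H-z)\psi^a-e_a$ is negligible, and hence so is $Ge_a-\psi^a$. This holds in every fixed moment, and also for $G^*$.

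Since $N$ has no upper bound, we estimate the variance of $\tr G-\sum_a\gamma_a$ by the Efron--Stein inequality. Assign each independent entry to one of its endpoints, and resample the entries assigned to a site $j$. Then $H$ changes by $e_jw^*+we_j^*$, where $\|w\|$ has bounded moments. Denote the new resolvent by $G^\circ$. The terms $G_{aa}-\gamma_a$ with $a$ within distance $2L_0$ of $j$ are negligible before and after resampling. For the remaining sites, $\gamma_a$ does not change. If $\Pi$ projects onto these sites, the resolvent identity bounds the total change of their $G_{aa}$ by
\[
\eta^{-1}\|w\|\bigl(\|\Pi Ge_j\|+\|\Pi G^{\circ*}e_j\|\bigr),
\]
which is negligible. Therefore $N^{-1}\Var(\tr G-\sum_a\gamma_a)$ is negligible.

This proves the second limit in (\ref{main}), and the first one for $s_1=s_2$. The covariance in the first limit is a positive semidefinite kernel, so the observation at the start of this section extends the limit to all $s_1,s_2$. Formula (\ref{mainrho}) follows from
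\[
\Cov(\Im A,\Im B)=\tfrac12\Re\bigl[\Cov(A,\bar B)-\Cov(A,B)\bigr].
\]
The theorem is proved. \qed

\subsection{Corrections to the correlator}

By (\ref{KP}), $\mathcal K$ extends continuously to real $s\ne0$. The large-argument expansions of the Bessel functions in (\ref{P}) give, for $|\arg\kappa|\le3\pi/4$,
\[
\mathcal P_\Theta(\kappa)=\sqrt\kappa-\frac\Theta4+\frac{2\Theta-1}{32\sqrt\kappa}+O(|\kappa|^{-3/2}).
\]
This expansion may be differentiated inside the sector. Substituting it in (\ref{KP}) proves (\ref{tail}).

At a fixed energy difference, $|s|^{-1/2}$ is proportional to $1/b$. The correction of relative order $1/b$ is thus present in the absorption, as the constant $-\Theta/4$, but it disappears on differentiation. The expansion of $I_0(q)K_0(q)$ contains only odd powers of $1/q$. By (\ref{P01}), the braces in (\ref{tail}) therefore contain only integer powers of $1/|s|$. All corrections to $K$ of odd relative order in $1/b$ vanish.

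The following remark, which is not part of the proof, suggests the origin of the term $2|s|^{-1/2}$ in (\ref{sil}). We use the notation of Section 5.1 of the preprint \cite{Sil}. The last sum there over the length $k$ of the oscillating chain retains the term linear in $|k|$. The term independent of $k$ is of the same order, because $\sum_ke^{2\ii\phi k-\lambda|k|}\simeq\lambda/(2\sin^2\phi)$. Including it replaces the factor $2p$, where $p=p_1+p_2$, by $2p-\lambda p^2$. The integral of this factor against $e^{-\lambda p}$ is zero.

At the other end of the scale, the form factor in (\ref{K}) is $1-2(2-\Theta)/t+O(t^{-2})$ for large $t$. The boundary value of $K$ on the real axis therefore contains the self-correlation $2\pi\delta(s)$. Its remaining part is $4(2-\Theta)\log|s|+O(1)$ as $s\to0$, which is the logarithmic repulsion of localized levels.

\section{Conclusions}

For smooth profiles, symmetric entry laws with finite moments, and $N\ge W^{2+\delta}$, the bulk level correlator on the scale $\De$ depends asymptotically on the ensemble only through $b$ and $\Theta$. It is given by (\ref{K}). The cancellations that must be found graph by graph in a perturbative treatment are supplied here by the Ward identity (\ref{ward}). Identity (\ref{lap}) then reduces the two-point function to the mean absorption.

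The theorem takes $W\to\infty$ at fixed rescaled energies, and (\ref{tail}) describes the resulting function. We have not proved an estimate uniform over the whole range $W^{-2}\ll\eta\ll1$. Smoothness of the profile enters through Lemma~\ref{profile}(a), so a band with a sharp cutoff is not covered. The spectral edge and the window $N\asymp W^2$ are also outside the result.

\end{document}
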